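# How many neural networks does it take to match an algorithm? – A sharp phase transition for multi-valued functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thesing and Hansen showed that single-valued functions which can be computed from point samples to accuracy ε can be approximated to accuracy 12ε by neural networks (NNs) computed from such samples. We determine how far this extends to multi-valued functions on $[0,1]^d$, in the maximum norm and with arbitrary output dimension. Suppose that an algorithm covers the values of the function to accuracy ε by a list of $Q$ points. How many NNs are needed, in the worst case, to cover them to accuracy $C\epsilon$? For $1\le C<2$ the answer is exactly $(d+1)(Q-1)+1$. For $C\ge2$ it is at most $Q+(d+1)^6(1+\ln Q)$. Thus, for fixed $d$ and large $Q$, the number drops by a factor of about $d+1$ precisely at $C=2$. Moreover, if $Q\ge 2d-2$, the least number of NNs for which any finite factor is possible is exactly $Q+d-1$. The lower bounds are topological and need no complexity assumption.

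## 1 Introduction

Neural networks are routinely applied to problems with more than one answer. An equation has several roots, an image contains several objects, and a measurement may fit several signals. A common response is to train several networks, or one network with several output heads, and to require each correct answer to be found by one of them [4].

Whether such networks can be computed is a question about generalised hardness of approximation (GHA), in which a computational problem changes its nature at a threshold accuracy [2, 3]. Thesing and Hansen [1] showed that the threshold for computing NNs is within a factor 12 of the threshold for arbitrary algorithms, and asked whether NNs are truly optimal. Their theorem assumes that the functions are single-valued.

With several values, an algorithm has a real advantage. It may jump between different ways of grouping the possible answers, whereas networks must pass continuously from one to the next. This leads to the following question:

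> *If an algorithm achieves accuracy ε with a list of $Q$ answers, how many neural networks are needed to achieve accuracy $C\epsilon$?*

**Theorem 1.1 (Informal version of Theorem 4.1)** *Fix the input dimension $d$. In the worst case over all output dimensions and families of functions, with errors in the maximum norm, the number of networks needed is as follows.*

| Loss in accuracy | Number of networks |
|---|---|
| $1\le C<2$ | exactly $(d+1)(Q-1)+1$ |
| $C\ge2$ | between $Q$ and $Q+(d+1)^6(1+\ln Q)$ |
| $C\ge 2d+6$, if $Q\ge2d-2$ | exactly $Q+d-1$ |

For $Q=1$, the first line replaces 12 by 1, which takes only a compactness argument. For longer lists, networks are no longer optimal. Any factor below 2 costs as many networks as the factor 1, while the factor 2 costs a vanishing proportion of extra networks as $Q\to\infty$.

## 2 Theoretical preliminaries and computation with lists

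Throughout, $\|\cdot\|$ is the maximum norm, $B(y,\rho)$ is an open ball and $\epsilon>0$ is rational. A multi-valued function $f$ assigns a non-empty bounded set $f(x)\subset\mathbb R^m$ to each $x\in[0,1]^d$.

**Definition 2.1 (Oracles)** A *point oracle* $\psi_x$ returns, on input $n$, a rational vector within $2^{-n}$ of $x$. A *sampling oracle* $\psi_f$ returns, on input $n$ and a dyadic point $x$, a finite rational set within Hausdorff distance $2^{-n}$ of $f(x)$.

As usual in computable analysis [5], algorithms must work for all oracles, computable or not, so that every real point is an admissible input.

**Definition 2.2** A family $\mathcal F$ is *$(Q,\epsilon)$-computable from point samples* if an algorithm, given any $\psi_f$ with $f\in\mathcal F$ and any $\psi_x$, returns $y_1,\dots,y_Q\in\mathbb Q^m$ such that $f(x)\subset\bigcup_iB(y_i,\epsilon)$.

We use the standard (Kuhn) triangulations of the dyadic grids, and write $\lambda_v$ for the piecewise linear hat function of a vertex $v$. Colour each vertex by the sum of its integer grid coordinates modulo $d+1$. The vertices of each simplex then have distinct colours.

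A *list table* is such a triangulation together with points $y_{v,1},\dots,y_{v,Q}\in\mathbb Q^m$ for each vertex $v$. For a simplex $\sigma$ put
$$S_\sigma=\bigcap_{v\text{ vertex of }\sigma}\ \bigcup_{i=1}^QB(y_{v,i},1).$$
Let $S(x)=S_\sigma$, where $\sigma$ is the smallest simplex containing $x$.

**Lemma 2.3** *If $\mathcal F$ is $(Q,1)$-computable, then from any $\psi_f$ with $f\in\mathcal F$ one can compute a list table such that $f(x)\subset S(x)$ for all $x$.*

*Proof.* Simulate the algorithm with $\psi_f$ on all finite sequences of rational answers from the point oracle, interleaving the runs. Each halting run determines an open box, consisting of the points for which the answers were strictly within tolerance. The returned list is valid at every point of the cube in that box.

These boxes cover the cube. By compactness, a search finds a triangulation in which the closed star of each vertex lies in one box. Give the vertex the list of that box. ∎

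We need two standard facts about covers. The first is the *thickening principle*: finitely many compact sets can be enlarged to small closed neighbourhoods without giving any subfamily a common point that previously had none.

For the second, consider the relatively open sets
$$U_\sigma=\{x:\ \lambda_v(x)>0\text{ and }\lambda_v(x)>\lambda_w(x)\text{ for all vertices }v\in\sigma,\ w\notin\sigma\}.$$
They cover the cube, and the simplices $\sigma$ with $x\in U_\sigma$ form a chain under inclusion. Fix compact sets $F_\sigma\subset U_\sigma$ that still cover the cube. Grouping them by $\dim\sigma$ gives $d+1$ classes, each consisting of pairwise disjoint sets. Finer triangulations give such covers with arbitrarily small pieces.

## 3 Neural networks and continuous coverings

By a network we mean a feedforward ReLU network with rational weights. A continuous piecewise linear function on the cube with rational data is a max–min combination of its affine pieces [6], and hence is a network. We say that maps $\Psi_1,\dots,\Psi_K$ *cover $f$ within $\rho$* if
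$$\min_k\|z-\Psi_k(x)\|\le\rho\qquad\text{for all }x\in[0,1]^d,\ z\in f(x).$$

**Definition 3.1** A family $\mathcal F$ is *$(K,\epsilon)$-neural network-computable* if an algorithm, given any $\psi_f$ with $f\in\mathcal F$, returns $K$ networks that cover $f$ within ε.

Let $K(d,Q,C)$ be the least $K$ such that, for all $m$ and ε, every $(Q,\epsilon)$-computable family is $(K,C\epsilon)$-neural network-computable.

For single-valued functions and $Q=K=1$, these are the notions of [1]. We do not require every network to stay close to a true value. That is already impossible for $z\mapsto\{\pm\sqrt z\}$ on the unit circle.

**Lemma 3.2** *Let $C$ be rational. Suppose that for every list table there exist $K$ networks covering $S$ within $C$. Then $K(d,Q,C)\le K$.*

*Proof.* Rescale to $\epsilon=1$ and apply Lemma 2.3. Whether given networks cover $S$ within $C$ is a first-order sentence over the reals with rational coefficients, so it is decidable. Search through all $K$-tuples of networks. ∎

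The next lemma turns a choice of points into networks. It is a continuous form of systematic sampling [7].

**Lemma 3.3** *Let $z_1,\dots,z_N\in\mathbb Q^m$. Let $P_1,\dots,P_N$ be compact subsets of the cube, with no point in more than $K$ of them. Then there are $K$ networks such that, whenever $x\in P_j$, one of them takes the value $z_j$ at $x$.*

*Proof.* By thickening, there are rational piecewise linear functions $0\le u_j\le1$ with $u_j=1$ on $P_j$ and $\sum_ju_j\le K$. Put $c_j=u_1+\dots+u_j$ and $c_0=0$. For $k=1,\dots,K$, let $I_k$ be the interval of length $1/(K+1)$ centred at $kK/(K+1)$. The maps
$$\Psi_k(x)=(K+1)\sum_j\big|I_k\cap[c_{j-1}(x),c_j(x)]\big|\,z_j$$
are rational and piecewise linear. Every interval of length 1 in $[0,K]$ contains some $I_k$. For $x\in P_j$ this applies to $[c_{j-1}(x),c_j(x)]$, and then $\Psi_k(x)=z_j$. ∎

We also need a convex variant of the connectivity theorem for graph colouring complexes [8]. Here $(-1)$-connected means non-empty, and lower connectivity imposes no condition.

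**Lemma 3.4** *Let $D_1,\dots,D_q\subset\mathbb R^m$ be non-empty, open and convex. The space of tuples $(h_1,\dots,h_K)$ such that each $D_i$ contains some $h_k$ is $(K-q-1)$-connected.*

*Proof.* We prove more. Confine each $h_k$ to a non-empty open convex set $E_k$, where at least $n$ of the $E_k$ equal $\mathbb R^m$. We claim that the resulting space $T$ is $(n-q-1)$-connected.

For $q=0$ it is convex. Suppose that $n\ge q\ge1$. Cover $T$ by the open sets $\{h\in T:h_k\in D_1\}$, over those $k$ with $E_k\cap D_1\ne\emptyset$. An intersection of $j$ of these is a space of the same kind, with $q-1$ targets and at least $n-j$ unconstrained entries. By induction it is $(n-j-q)$-connected.

The claim now follows from the gluing lemma: a finite union of open sets is $c$-connected if every $j$-fold intersection is $(c-j+1)$-connected. For two sets this follows from the van Kampen, Mayer–Vietoris and Hurewicz theorems, and the general case follows by induction (see also [9]). ∎

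## 4 The main theorem – What does accuracy cost in networks?

**Theorem 4.1** *Let $d,Q\ge1$.*

1. *If $1\le C<2$, then $K(d,Q,C)=(d+1)(Q-1)+1$.*
2. *If $C\ge2$, then $K(d,Q,C)\le Q+(d+1)^6(1+\ln Q)$.*
3. *For every $C\ge1$ we have $K(d,Q,C)\ge Q+\min\{d-1,\lfloor Q/2\rfloor\}$. If $C\ge2d+6$, then $K(d,Q,C)\le Q+d-1$.*

*In particular,*
$$\lim_{Q\to\infty}\frac{K(d,Q,C)}{Q}=\begin{cases}d+1,&1\le C<2,\\ 1,&C\ge2.\end{cases}$$

### 4.1 Below the threshold: proof of part 1

Put $\theta=1/(2d+2)$.

**Upper bound.** Fix a list table. For each colour $t$ and each $i<Q$, define
$$\Psi_{t,i}=\sum_{v\text{ of colour }t}\min\{1,\lambda_v/\theta\}\,y_{v,i}.$$
If $v$ has colour $t$ and $\lambda_v(x)\ge\theta$, then $\Psi_{t,i}(x)=y_{v,i}$.

Let $\varphi_v=(\lambda_v/\theta-1)_+$. Since $\max_v\lambda_v\ge2\theta$, we have $\sum_v\varphi_v\ge1$. Order the vertices and set
$$p_v=\min\Big\{1,\sum_{w\le v}\varphi_w\Big\}-\min\Big\{1,\sum_{w<v}\varphi_w\Big\},\qquad\Psi_*=\sum_vp_v\,y_{v,Q}.$$
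Then $\Psi_*(x)$ is a convex combination of the points $y_{v,Q}$ with $\lambda_v(x)\ge\theta$.

Suppose that $z\in S(x)$ is not within 1 of any $\Psi_{t,i}(x)$. Then it is within 1 of each of these points $y_{v,Q}$, and hence of $\Psi_*(x)$. So $(d+1)(Q-1)+1$ networks cover $S$ within 1, and Lemma 3.2 applies.

**The example.** For the lower bound we may assume $Q\ge2$. Regard $\Omega=\{0,\dots,d\}\times\{1,\dots,Q\}$ as an array with $d+1$ rows. A *transversal* is a non-empty set $a\subset\Omega$ with at most one element in each row. Index the coordinates of $\mathbb R^m$ by the subsets $W\subset\Omega$, and define
$$y_{t,i}(W)=\begin{cases}1,&(t,i)\in W,\\-1,&(t,i)\notin W,\end{cases}\qquad z_a(W)=\begin{cases}2,&a\subset W,\\-2,&a\cap W=\emptyset,\\0,&\text{otherwise.}\end{cases}$$
Inspection of the coordinates gives
$$\|s z_a-y_{t,i}\|\le1\quad\text{for }(t,i)\in a,\ s\in[0,1].\tag{1}$$
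The coordinate $W=a$ shows that
$$\|z_a-z_b\|=4\quad\text{if }a\cap b=\emptyset.\tag{2}$$

Put $\mu_t(x)=x_t$ for $1\le t\le d$ and $\mu_0(x)=(1-\sum_tx_t)_+$. On the simplex $\Delta=\{x\ge0:\sum_tx_t\le1\}$ these are the barycentric coordinates. Let $\mathcal F$ consist of the functions $f(x)=\{0,g(x)\}$, where $g$ is continuous and
$$\min_i\|g(x)-y_{t,i}\|\le1\quad\text{whenever }\mu_t(x)>\theta.$$
Since $\max_t\mu_t\ge2\theta$, an algorithm can find some $t$ with $\mu_t(x)>\theta$ and return $y_{t,1},\dots,y_{t,Q}$. This list is even within Hausdorff distance 1 of $f(x)$. Hence $\mathcal F$ is $(Q,\epsilon)$-computable for any rational ε with $1<\epsilon<2/C$. Fix such an ε.

**The obstruction.** Let $N=(d+1)(Q-1)$, and let $\Psi_1,\dots,\Psi_N$ be any continuous maps. We claim that there are $x_0\in\Delta$ and a transversal $a$, meeting exactly the rows $t$ with $\mu_t(x_0)>0$, such that
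$$\|\Psi_k(x_0)-z_a\|\ge2\quad\text{for all }k.\tag{3}$$

Let $\Sigma$ be the set of arrays $u\in\mathbb R^\Omega$ with zero row sums and $\sum_{t,i}|u_{t,i}|=1$. This is a sphere of dimension $N-1$. Let $x(u)\in\Delta$ have barycentric coordinates $\sum_i|u_{t,i}|$, so that $x(-u)=x(u)$. Define open sets
$$O_k=\{u\in\Sigma:\ \text{some transversal }a\text{ has }u>0\text{ on }a\text{ and }\|\Psi_k(x(u))-z_a\|<2\}.$$
Transversals witnessing $u\in O_k$ and $-u\in O_k$ would be disjoint, contradicting (2). So no $O_k$ contains an antipodal pair.

The Lyusternik–Shnirel'man theorem states that any cover of $S^{N-1}$ by $N$ open sets has a member containing an antipodal pair [10, Theorem 2.1.1]. Hence some $u$ lies in no $O_k$. Every non-zero row of $u$ has a positive entry. Choosing one in each such row gives $a$, and (3) holds with $x_0=x(u)$.

**Conclusion.** Suppose that an algorithm computes $N$ networks of accuracy $C\epsilon<2$ for $\mathcal F$. Run it on exact samples of the function with $g=0$, and take $x_0$ and $a$ from (3) for its output.

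On a neighbourhood of $x_0$, all the networks are more than $C\epsilon$ from $z_a$, and $\mu_t\le\theta$ for all rows missed by $a$. Choose a continuous bump $0\le\beta\le1$ that is supported in this neighbourhood, attains the value 1, and vanishes at the finitely many sampled points. By (1), $g=\beta z_a$ defines a member of $\mathcal F$. It has the same samples, so the algorithm returns the same networks, which miss the value $z_a$. ∎

**Remark 4.2** If only *one* of the values is wanted, the answer is simply $d+1$. The proof of Lemma 2.3 gives one valid output per vertex, and one network per colour, defined like $\Psi_{t,i}$, suffices. Conversely, take $f(x)=\{t:\mu_t(x)>0\}$, of which one value can be computed exactly. If some network is within $1/3$ of $f(x)$ at each $x$, the Knaster–Kuratowski–Mazurkiewicz lemma gives a point where each of $0,\dots,d$ is within $1/3$ of a network.

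### 4.2 At the threshold: proof of part 2

Fix a list table and put $r=d+1$. A *label* is a pair $(v,i)$, standing for the ball $B(y_{v,i},1)$. A *candidate of type $\sigma$* is a set $a$ of labels, one for each vertex of $\sigma$, whose balls have a common point. Fix a rational such point $z_a$. A *matching* is a set of pairwise disjoint candidates.

A maximal matching of type $\sigma$ has at most $Q$ members, and its points cover $S_\sigma$ within 2. The difficulty is to vary the matching with $x$, because one change can force many others. We build the matchings in logarithmically many rounds and pay only for the boundaries that meet at a point.

A *plan* is a finite list of entries $(a,R)$, where $a$ is a candidate and the *region* $R$ satisfies the following conditions:

- $R$ is the intersection of the cube with a finite union of open axis-parallel boxes.
- $\overline R\subset U_\sigma$, where $\sigma$ is the type of $a$.
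- No two entries use the same facet hyperplane.

Boundaries are taken relative to the cube. By the last condition, each point lies on the boundaries of at most $d$ regions.

The entry, and its candidate, is *active* at $x$ if $x\in R$. The plan has *excess at most $e$* if, for every $x$, one can delete at most $e$ of the entries with $x\in\overline R$ so that the rest have pairwise disjoint candidates. The types of these entries form a chain and therefore share a vertex, which has only $Q$ labels. Hence
$$\text{each point lies in at most }Q+e\text{ of the sets }\overline R.\tag{4}$$

**Lemma 4.3** *Consider a plan of excess at most $e$, finitely many pairwise disjoint compact sets $E_j\subset U_{\sigma_j}$, and matchings $M_j$ of type $\sigma_j$. Entries can be added so that the excess is at most $e+d$ and the following hold.*

*(a) For $x\in E_j$, each member of $M_j$ meets a candidate active at $x$.*

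*(b) If new entries are active at a point $x$, their candidates are distinct members of a single $M_j$. Moreover, the closure of every old region containing $x$ meets $E_j$.*

*Proof.* For $a\in M_j$, form the compact set
$$P_{j,a}=E_j\setminus\bigcup\{R:\ (b,R)\text{ is an old entry with }b\cap a\ne\emptyset\}.$$
If it is non-empty, add an entry whose candidate is $a$ and whose region is a small neighbourhood of $P_{j,a}$ with new facet hyperplanes. This gives (a). Choose the neighbourhoods by the thickening principle, applied to the sets $P_{j,a}$ and the closures of the old regions. This gives (b).

Now take entries whose closed regions have a common point. The corresponding old closures and sets $P_{j,a}$ also have a common point $x$. Delete at most $e$ old entries to make the old candidates disjoint. Delete also the at most $d$ old entries with $x$ on their boundary. The remaining old entries are active at $x$, so their candidates are disjoint from the new ones by the definition of $P_{j,a}$. The new candidates belong to one matching. ∎

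Starting from the empty plan, we perform $r$ phases, one for each dimension. In a phase, $\sigma$ ranges over the simplices of that dimension, so the sets $U_\sigma$ are disjoint.

For $x\in F_\sigma$, let $A(x)$ be the set of candidates of type $\sigma$ that meet no candidate active at $x$. Let $\tau(x)\le Q$ be the least size of a set of labels meeting every member of $A(x)$.

**Preparing a round.** Cover the sets $F_\sigma$ by compact pieces $E\subset F_\sigma$, arranged in $r$ classes of pairwise disjoint pieces. By the Lebesgue number lemma, we can take the pieces so small that each lies in a ball meeting at most $d$ boundaries of the current plan.

Let $A(E)$ consist of the candidates of type $\sigma$ that are disjoint from $b$ for every entry $(b,R)$ with $\overline R\cap E\neq\emptyset$. Choose a maximal matching $M_E$ in $A(E)$. Let $H_E$ consist of the labels in $M_E$ and the labels of the at most $d$ entries whose boundaries meet the ball.

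For $x\in E$ we have $A(E)\subset A(x)$. Also, $H_E$ meets every $a\in A(x)$. If $a\in A(E)$, this follows from maximality. Otherwise $a$ meets the candidate of an entry with $\overline R\cap E\ne\emptyset$ and $x\notin R$, and the boundary of this region meets the ball. Therefore
$$|M_E|\le\tau(x)\le|H_E|\le r(|M_E|+d).\tag{5}$$

**Performing a round.** Apply Lemma 4.3 to each of the $r$ classes in turn, with the matchings $M_E$. Fix $x\in E$, and let $A(x)$ and $\tau(x)$ refer to the start of the round.

Every member of $M_E$ now meets a newly active candidate at $x$. A candidate meets at most $r$ members of $M_E$, so one of the $r$ applications supplied at least $|M_E|/r^2$ candidates active at $x$. By (b) they are pairwise disjoint and come from one matching $M_{E'}\subset A(E')$. The second assertion of (b) then shows that they belong to $A(x)$.

These candidates contain distinct labels of a minimum set meeting all members of $A(x)$, and those labels are no longer needed. By (5),
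$$\tau_{\rm new}(x)\le\tau(x)-\frac{|M_E|}{r^2}\le(1-r^{-3})\,\tau(x)+\frac d{r^2}.$$

**Finishing a phase.** After $\lceil r^3\ln Q\rceil$ rounds we have $\tau\le1+dr$ on every $F_\sigma$ of the phase. Prepare one more round, but do not perform it. By (5),
$$|H_E|\le r(1+dr+d)=r^3.$$
Separately from the plan, record the centre of each ball labelled in $H_E$, together with the compact set $E$. Each point of the cube lies in the sets of at most $r^4$ of these records.

**Counting.** After all phases the excess is at most $dr^2\lceil r^3\ln Q\rceil$. Apply Lemma 3.3 to the pairs $(z_a,\overline R)$ from the plan and to the records. By (4), the number of networks is at most
$$Q+dr^2\lceil r^3\ln Q\rceil+r^5\le Q+r^6(1+\ln Q).$$

To check their accuracy, let $z\in S(x)$ and choose $\sigma$ with $x\in F_\sigma$. Then $z\in S_\sigma$, so $z$ lies in all the balls of some candidate $a$ of type $\sigma$. At the end of the corresponding phase there are two possibilities:

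- The candidate $a$ meets an active candidate $b$. Then $z$ and $z_b$ share a unit ball, so $\|z-z_b\|<2$.
- The candidate $a$ lies in $A(x)$. Then it meets $H_E$ for a piece $E\ni x$, and $z$ is within 1 of a recorded centre.

The networks therefore cover $S$ within 2, and Lemma 3.2 applies. ∎

### 4.3 Far above the threshold: proof of part 3

**Lower bound.** Let $n=\min\{d-1,\lfloor Q/2\rfloor\}$. If $n=0$, a constant function with $Q$ distinct values proves the bound. Otherwise embed the torus $\mathbb T^n$ in the cube. Choose polynomials $w_1,\dots,w_n$ with Gaussian rational coefficients that are within $1/2$, in modulus, of its circle coordinates. Identifying $\mathbb C$ with $\mathbb R^2$, put
$$f(x)=\Big\{4j\pm\sqrt{w_j(x)}:1\le j\le n\Big\}\cup\{-4j:1\le j\le Q-2n\}.$$
This function is $(Q,\epsilon)$-computable for every ε. It therefore suffices to show that $K$ continuous maps can cover it within $1/4$ only if $K\ge Q+n$.

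On $\mathbb T^n$ the $Q$ values are at mutual distance at least 1. The choices of square roots form a principal covering of $\mathbb T^n$ with group $G=(\mathbb Z/2)^n$. On the covering space the values are continuous functions $y_1,\dots,y_Q$. Form the $Q\times K$ matrix with entries $(\frac12-\|y_i-\Psi_k\|)_+$, and divide each row by its sum, which is positive.

This gives a $G$-equivariant map into the polyhedron $P$ of non-negative matrices with row sums 1 and at most one non-zero entry per column. The dimension of $P$ is $K-Q$, and $G$ acts freely on it by exchanging pairs of rows.

Our covering is thus pulled back from $P\to P/G$. Its $n$ characteristic classes are the standard generators of $H^1(\mathbb T^n;\mathbb Z/2)$, whose product is non-zero. Hence $H^n(P/G;\mathbb Z/2)\ne0$, and $K-Q\ge n$.

**Upper bound.** Fix a list table and let $K=Q+d-1$. Call a $d$-simplex $\sigma$ *tight* if $S_\sigma$ contains points $s_1,\dots,s_Q$ at mutual distance at least 4. Let $Z$ be the subcomplex formed by the tight simplices and their faces. We first define continuous maps $h_1,\dots,h_K$ on $Z$.

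In a tight simplex, each vertex list can be numbered so that $\|y_{v,i}-s_i\|<1$. Two list points receive the same index exactly when their distance is less than 2. Consequently the set
$$Y(x)=\Big\{\sum_v\lambda_v(x)y_{v,i}:1\le i\le Q\Big\}$$
is well defined and continuous on $Z$. Its points are more than 2 apart.

Consider the $K$-tuples having an entry in $B(y,\frac12)$ for each $y\in Y(x)$. They form a locally trivial bundle over $Z$, because small translations of these separated balls extend to homeomorphisms of $\mathbb R^m$ depending continuously on $x$. By Lemma 3.4 the fibre is $(d-2)$-connected.

Any non-empty collection of $d$-simplices of the triangulation has a facet belonging to just one of them. Hence $Z$ collapses to a complex of dimension at most $d-1$. The bundle has a section over that complex, and by homotopy lifting it has one over $Z$. This section defines $h$ on $Z$.

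Put $\rho_j=\frac72+2j$ for $j<d$, and $\rho_d=\rho_{d-1}+4$. We extend $h$ in order of increasing dimension, maintaining
$$\min_k\|z-h_k(x)\|<\rho_{\dim\sigma}\quad\text{for }x\in\sigma,\ z\in S_\sigma.\tag{6}$$
On $Z$ this holds with the bound $1+2+\frac12$. At a vertex outside $Z$, let the $h_k$ run through its list.

Now let $\sigma\not\subset Z$ have dimension $j\ge1$. Choose a maximal subset of $S_\sigma$ with mutual distances at least 2 if $j<d$, and at least 4 if $j=d$. It has at most $Q$ points in the first case. It has at most $Q-1$ in the second, since $\sigma$ is not tight.

We have $S_\sigma\subset S_{\sigma'}$ for every face $\sigma'$. So on $\partial\sigma$, the tuple $h$ has an entry in the open ball of radius $\rho_{j-1}$ about each chosen point. In both cases Lemma 3.4 shows that the space of such tuples is $(j-1)$-connected. Thus $h$ extends over $\sigma$ within this space, and maximality gives (6).

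Finally, $\rho_d=2d+\frac{11}2$. Approximate each $h_k$ within $\frac12$ by a network and apply Lemma 3.2. ∎

### 4.4 Implications, open problems and related work

With lists of equal length on both sides, no constant can replace 12 once $d,Q\ge2$. Additional networks restore a constant, and for long lists 2 is the least constant that a vanishing proportion of additional networks can achieve. The lower bounds use only continuity, so they apply to every continuous architecture. Several questions remain.

- *The number of networks at the threshold.* Is $K(d,Q,2)-Q$ bounded for fixed $d$, or is the logarithm necessary?
- *Short lists.* For $Q<2d-2$, the bounds in part 3 do not meet.
- *Other resources.* We do not bound the size of the networks or the time needed to find them. The example in Section 4.1 also has an output dimension that grows with $d$ and $Q$. Fixed output dimension, or the Euclidean norm, may give a different phase diagram.

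The results and methods are related to the following work.

- *Computability of NNs.* The model and the question of optimality come from [1]. Effective approximation of single-valued computable functions by networks is also studied in [11]. Hiding a bump between samples is a standard argument, see for example [12].
- *Moving cluster centres.* The closest geometric work known to us is that of van der Hoog et al. [13]. They compare continuously moving $k$-centres with optimal ones, and a factor 2 appears there too. Their setting corresponds to one parameter and $K=Q$. Theorem 4.1 treats any number of parameters and determines what additional centres can achieve.
- *Classical hardness of approximation.* The static $k$-centre problem has an NP-hardness threshold at 2 [14, 15]. Covering by a maximal packing, and encoding a graph by two distances, are ideas from that literature. Here the transition is caused by continuity and persists with unlimited running time.
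- *Topological lower bounds.* The antipodal argument in Section 4.1 adapts the proofs of Kneser's conjecture by Lovász and Bárány, see [10], to colourings that depend on a parameter. The cohomological argument in Section 4.3 follows Smale's method for bounding the number of branchings in root finding [16].
- *Networks with several outputs.* The discontinuity caused by assigning set elements to output slots is known as the responsibility problem [17]. A count of dimension plus one, comparable to Remark 4.2, appears for parallel branches of a model in [18, Proposition 7].
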